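# SPLICE: An Asymptotically Optimal Online Algorithm for UAV Altitude and Speed Scheduling With Convex Ranges

Claude

*Autonomous unpublished manuscript*

***Abstract*—An uncrewed aerial vehicle (UAV) that collects data from ground nodes (GNs) along a line may learn of a GN only within a control range $c$. We ask how much a longer control range is worth, and whether the coupling of altitude and speed changes the answer. We use the model of Huang et al., in which the UAV flies forward and serves the GNs in order, and we allow transmission ranges of any bounded profile. Let $\beta$ be the energy needed to cross the altitude band and $e^*$ the least energy per meter of flight. For convex ranges, we prove that the best competitive ratio is $1+\beta/(2e^*c)\pm O(c^{-3/2})$ as $c\to\infty$. The deterministic algorithm SPLICE attains it, and randomization cannot improve it. The coupling therefore costs nothing to first order. For arbitrary ranges, we show that the leading constant is strictly larger, and we bound it on both sides. Finally, we show that the existing heuristic, which reoptimizes whenever a GN is discovered, does not satisfy its published guarantee. Its ratio is $1+\Omega(c^{-1/2})$ on convex ranges. On arbitrary ranges, with the measured power curve, its ratio exceeds 1.32 for all large $c$.**

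***Index Terms*—Uncrewed aerial vehicle, altitude scheduling, speed scheduling, online algorithm, competitive ratio.**

## I. Introduction

UAVs are a convenient way to read sensors along pipelines, rivers and power lines, and their batteries limit the length of such missions. Huang et al. [1] showed that two decisions should be made together. Speed matters because flight power is a convex function of it. Altitude matters because the transmission range of a GN is a balloon whose width varies with height.

In the online version of their problem, the UAV hears of a GN only within a *control range* $c$. Their heuristic, ASSUME-ONLINE, recomputes an optimal schedule at each discovery. Theorem 6 of [1] states that its competitive ratio is $1+2\beta/c$, where $\beta$ is the energy of one climb through the altitude band. No lower bound is given.

This paper asks what a given control range is worth to the best possible algorithm, and how much of the remaining loss comes from the coupling of altitude and speed. There are three challenges.

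1) The UAV must decide whether to climb before it sees the GNs that would repay the climb.
2) When ranges overlap, altitude determines how far forward a service may be pushed. This displacement can pass along an arbitrarily long chain of GNs.
3) Revising a decision costs energy, so acting on every new discovery can do harm.

Our contributions are as follows. Throughout, GNs are served in order, range radii are at most $R$, and asymptotic statements refer to $c\to\infty$ with the other parameters fixed.

- For arbitrary ranges, we give deterministic and randomized algorithms with explicit ratios of order $1+O(1/c)$ (Theorem 1).
- For convex ranges, SPLICE has ratio $1+\beta/(2e^*c)+O(c^{-3/2})$ (Theorem 2). A matching lower bound holds even for randomized algorithms and nonoverlapping ranges (Theorem 3).
- For nonconvex ranges, the coupling strictly increases the leading constant (Theorem 4).
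- Replanning does not have ratio $1+O(1/c)$ even on convex ranges. On arbitrary ranges its ratio does not tend to 1 (Theorem 5).

Section II reviews related work, and Section III gives the model. Sections IV and V present the algorithms, and Section VI proves the lower bounds. Section VII analyzes replanning, Section VIII evaluates the bounds, and Section IX concludes.

## II. Related Work

### A. UAV Scheduling Along a Line

Gong et al. [2] minimize flight time over collinear sensors. Shan et al. [3] minimize energy at a fixed altitude by *looking before crossing*, a relative of the cumulative-curve method of Zafer and Modiano [4]. Huang et al. [1] add altitude, using the coverage model of [5]. Theirs is the closest work, and it contains the only online guarantee we know for the joint problem. Table I summarizes our bounds for that problem.

TABLE I. THE CONSTANT $\kappa$ IN THE BEST RATIO $1+(\kappa+o(1))/(e^*c)$

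| Ranges | Deterministic | Randomized |
|---|---|---|
| Convex | $\beta/2$ | $\beta/2$ |
| Arbitrary | between $\beta+\sigma$ and $\beta+\Lambda R$ | between $(\beta+\sigma)/2$ and $(\beta+\Lambda R)/2$ |

The positive constants $\Lambda$ and $\sigma$ are defined in Sections III and VI.

### B. Online Optimization With Lookahead

Lin et al. [6] study server provisioning with a lookahead of $w$ steps, and obtain ratio $1+O(1/w)$ by averaging block plans. They show that receding horizon control has this order in one dimension, where only increases are charged, but not in higher dimensions. Lin, Goel and Wierman [7] obtain the same order for nonconvex costs, using randomization and a growth condition. Shi, Lin and Jiao [8] combine lookahead with regularization. For smooth, strongly convex costs, Li, Qu and Li [9] obtain exponential decay.

We take block planning and the use of a regularizer from this literature, where the order $1/c$ is familiar. The sine-squared weights in Section V are borrowed from the IMS localization formula of spectral theory [10]. Our additions are the sharp constant, the treatment of the horizontal state and the counterexamples.

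## III. System Model and Problem Formulation

### A. Flight Energy Model

The power $p(v)$ is positive, convex and twice continuously differentiable. We assume that $p(v)/v$ has a unique minimizer $v^*$, interior to the speed range. Put
$$e^*=p(v^*)/v^*=p'(v^*),\qquad \Lambda=e^*-p'(0),\qquad M=\max_{[0,v^*]}p''.$$
The *excess power* is
$$\psi(v)=\begin{cases}p(0)-\Lambda v,&v<0,\\ p(v)-e^*v,&0\le v\le v^*,\\ 0,&v>v^*.\end{cases}$$
Negative arguments are only a mathematical device. The function $\psi$ is convex, nonincreasing and $\Lambda$-Lipschitz. It decreases strictly up to $v^*$, and $\psi'$ is $M$-Lipschitz.

The least energy needed to cover a distance $d\ge0$ in time at least $\tau$ is $e^*d+\tau\psi(d/\tau)$. Indeed, a constant speed is best by Jensen's inequality, and the best admissible speed is $\min(d/\tau,v^*)$. See also [1, Lemmas 2 and 3].

### B. System Model

We rescale the altitude band $[H_{\min},H_{\max}]$ to $[0,1]$, and call its ends the *floor* and the *top*. If a vertical meter costs $\eta$, then $\beta=\eta(H_{\max}-H_{\min})>0$. The UAV starts on the floor at position 0 and flies forward to position $L$.

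GNs $g_1,\dots,g_n$ are located at $R\le l_1\le\dots\le l_n\le L-R$. GN $g_i$ has a service time $\tau_i>0$, a ceiling $y_i^{\max}\in[0,1]$ and a continuous *profile* $r_i:[0,y_i^{\max}]\to[0,R]$. Its range is
$$\mathcal B_i=\{(x,y):0\le y\le y_i^{\max},\ |x-l_i|\le r_i(y)\}.$$
The range is convex exactly when $r_i$ is concave. We do not require a particular path-loss formula, and ranges may or may not overlap.

A *schedule* serves $g_i$ on an interval $[a_i,b_i]$ at one altitude $h_i$. It must satisfy $(a_i,h_i),(b_i,h_i)\in\mathcal B_i$ and $b_i\le a_{i+1}$. Altitude changes are made between services. With $h_0=0$, the energy is
$$E=e^*L+\sum_i\tau_i\,\psi\Big(\frac{b_i-a_i}{\tau_i}\Big)+\beta\sum_i|h_i-h_{i-1}|.\tag{1}$$
We call the two sums the *service cost* and the *altitude cost*.

### C. Problem Formulation

*Definition 1 (Online problem):* The UAV knows $p,\beta,R$ and $L$. At position $x$, it also knows the GNs with $l_i\le x+c$. The altitude $h_i$ is fixed when the service of $g_i$ begins. The *competitive ratio* of an algorithm is the supremum, over instances, of its expected energy divided by the offline minimum $\mathrm{OPT}$ of (1). The instance does not depend on the algorithm's random choices.

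## IV. Basic Solution for Arbitrary Ranges

We first remove the ordering constraints, so that the beginning of one solution can be joined to the end of another. We then plan in blocks and bound the loss at each joint.

### A. Plans and Their Repair

Give $g_i$ two *waypoints*, numbered $2i-1$ and $2i$, for the start and the end of its service. Let $\ell_k$ be the location of the GN that owns waypoint $k$. Let $t_k$ be the service time completed there, so that $t_0=0$, $t_{2i-1}=t_{2i-2}$ and $t_{2i}=t_{2i-1}+\tau_i$. For any sequence $f$, write $\Delta f_k=f_k-f_{k-1}$.

A *plan* assigns to each waypoint a point $z_k=(x_k,y_k)$ of its owner's range, with $z_0=(0,0)$. There are no other constraints. *Leg* $k$ joins waypoints $k-1$ and $k$. Its horizontal cost is $\phi_k(\Delta x_k)$, where
$$\phi_{2i}(d)=\tau_i\psi(d/\tau_i),\qquad \phi_{2i-1}(d)=\Lambda\max(-d,0).$$
Even legs are called *service legs*. Every $\phi_k$ is convex, nonincreasing and $\Lambda$-Lipschitz. It has slope $-\Lambda$ for $d<0$ and vanishes for $d\ge v^*\Delta t_k$. Define
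$$C_q(z)=\sum_{k\le q}\big(\phi_k(\Delta x_k)+\beta|\Delta y_k|\big),\qquad C=C_{2n}.$$
Every schedule is a plan with $E=e^*L+C$. The next lemma is a local converse.

*Lemma 1:* Every plan $z$ can be converted into a schedule of energy at most $e^*L+C(z)$. The service of $g_i$ depends only on the waypoints with $\ell_k\le l_i+R$.

*Proof:* Process $k=1,\dots,2n$ in turn. Suppose that $x_0\le\dots\le x_{k-1}$ but $x_k<x_{k-1}$. Let $x^\circ$ be the point of $[x_k,x_{k-1}]$ nearest to $\ell_k$. Replace $x_k$ by $x^\circ$, and replace $x_j$ by $\min(x_j,x^\circ)$ for $j<k$.

Leg $k$ saves $\Lambda(x_{k-1}-x_k)$. The earlier legs only shrink, by $x_{k-1}-x^\circ$ in total, and leg $k+1$ shrinks by $x^\circ-x_k$. Hence the cost does not increase.

If $x_k$ moves, then $x^\circ\le\ell_k$. If an earlier $x_j$ moves, then
$$\ell_j\le\ell_k\le x^\circ<x_j\le\ell_j+R.$$
Thus every point moves toward its own GN and stays in range. The same inequalities show that step $k$ can affect waypoint $j$ only if $\ell_k\le\ell_j+R$.

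Finally, put $a_i=x_{2i-1}$ and $b_i=x_{2i}$. Let $h_i$ be whichever of $y_{2i-1},y_{2i}$ gives the larger radius. Both endpoints are then in range. The $h_i$ form a subsequence of the $y_k$, so the altitude cost does not increase. □

### B. Planning in Blocks

Fix a buffer length $m\ge0$ and a block length $w=c-2R-m>0$. *Stage* $j$, for $j=1,\dots,\lceil L/w\rceil$, fixes the waypoints with $(j-1)w<\ell_k\le jw$. It may use the GNs up to location $jw+m$. Empty stages are skipped, and the last stage completes the plan optimally.

At each stage, let $Q$ denote a cheapest full plan that extends the waypoints fixed before the stage. The algorithm does not know $Q$. The *loss* of the stage is the least value of $C(S)-C(Q)$ over full plans $S$ that extend the waypoints fixed after it.

*Lemma 2:* If every stage has expected loss at most $D$, there is an online algorithm with ratio at most $1+D/(e^*w)$.

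*Proof:* Run stage $j$ at position $\max\{0,(j-1)w-2R\}$, where the GNs it needs are known. When the UAV reaches $l_i-R$, all waypoints with $\ell_k\le l_i+R$ have been fixed. The UAV can therefore fly the schedule of Lemma 1.

The losses telescope to $C(z)-\min C$, where $z$ is the final plan. The last stage has no loss, and there are at most $L/w$ others. The expected energy is thus at most $\mathrm{OPT}+DL/w$, and $\mathrm{OPT}\ge e^*L$. □

A stage should end in a state that is not far from any state the future may require. A quadratic penalty of the right strength achieves this.

*Lemma 3:* Let $Z$ be compact. Let $F:Z\to\mathbb R$ and finitely many $Y_k:Z\to[0,1]$ be continuous, and let $\omega_k\ge0$. Choose the law of a random $P\in Z$ to minimize
$$\mathbb EF(P)+\sum_k\omega_k\big(\mathbb EY_k(P)-\tfrac12\big)^2.\tag{2}$$
Then, for every $Q\in Z$,
$$\mathbb E\Big[F(P)-F(Q)+\sum_k\omega_k|Y_k(P)-Y_k(Q)|\Big]\le\frac12\sum_k\omega_k.$$
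If $Z$ and $F$ are convex and the $Y_k$ are affine, then $P$ can be taken deterministic.

*Proof:* A minimizer exists because the convex hull of the image of $Z$ under $(F,Y_1,Y_2,\dots)$ is compact. Put $\mu_k=\mathbb EY_k(P)$ and $\nu_k=Y_k(Q)$. Moving a small amount of probability to $Q$ cannot decrease (2), so
$$\mathbb EF(P)-F(Q)\le\sum_k\omega_k(2\mu_k-1)(\nu_k-\mu_k).$$
For $y,\nu\in[0,1]$ we have $|y-\nu|\le y+\nu-2y\nu$. Therefore
$$\mathbb E|Y_k(P)-\nu_k|+(2\mu_k-1)(\nu_k-\mu_k)\le2\mu_k(1-\mu_k)\le\tfrac12.$$
Summing with weights $\omega_k$ proves the bound. In the convex case, replacing $P$ by $\mathbb EP$ does not increase (2). □

*Theorem 1:* Let $c>2R$. For arbitrary ranges, there are a deterministic algorithm and a randomized algorithm with ratios at most
$$1+\frac{\beta+\Lambda R}{e^*(c-2R)}\qquad\text{and}\qquad 1+\frac{\beta+\Lambda R}{2e^*(c-2R)},$$
respectively. For convex ranges, the second bound is attained deterministically.

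*Proof:* Take $m=0$. Let $u$ be the last waypoint of a stage, and let $Z$ be the set of extensions of the fixed waypoints up to $u$. Define
$$\xi=\frac{x_u-\ell_u+R}{2R}\in[0,1],\qquad F=C_u+\Lambda R\,\xi.$$
For $P\in Z$, let $S$ follow $P$ up to $u$ and $Q$ afterward. Leg $u+1$, if it exists, costs at most $\beta|y_u^P-y_u^Q|+\Lambda\max(x_u^P-x_u^Q,0)$ more in $S$ than in $Q$. Since $2\max(d,0)=|d|+d$,
$$C(S)-C(Q)\le F(P)-F(Q)+\beta|y_u^P-y_u^Q|+\Lambda R|\xi^P-\xi^Q|.$$
If $P$ minimizes $F$, this is at most $\beta+\Lambda R$. If $P$ is chosen by Lemma 3, with coordinates $y_u,\xi$ and weights $\beta,\Lambda R$, its expectation is at most $(\beta+\Lambda R)/2$. Apply Lemma 2. □

*Remark:* If the ranges have disjoint horizontal projections, leg $u+1$ never has a horizontal cost. The terms $\Lambda R$ can then be dropped from the algorithm and from the bounds. They measure what this method pays for the coupling.

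## V. Solution for Convex Ranges

For convex ranges we remove the term $\Lambda R$ by joining the two plans inside a buffer. Fix $s>0$ and let $m=2R+s$. Consider a stage whose block ends at location $X$. Let $u$ and $u'$ be the last waypoints with $\ell_k\le X$ and $\ell_k\le X+m$, respectively. The *load* of the buffer is $T=t_{u'}-t_u$. All minimizations below are over extensions of the waypoints already fixed.

### A. The Light Buffer Case

Suppose that $2v^*T<s$. We find a leg across which speed decisions do not interact.

Put $\zeta_k=\ell_k-v^*t_k$. This sequence decreases only on service legs. The intervals $[\zeta_k,\zeta_{k-1}]$ of the service legs $u<k\le u'$ have total length $v^*T$. The interval
$$I=[X+R-v^*t_u,\ X+m-R-v^*t_{u'}]$$
has length $s-v^*T>v^*T$. We can therefore choose $\gamma\in I$ outside all of them.

We have $\zeta_u<\gamma$. Let $q$ be the last index in $[u,u']$ with $\zeta_q<\gamma$. Within the buffer, the sequence never equals $\gamma$ and never crosses it downward. Hence
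$$\zeta_k<\gamma\quad(u\le k\le q),\qquad \zeta_k>\gamma\quad(q<k\le u').\tag{3}$$
The stage computes a partial plan $P$ that minimizes
$$C_q+\beta\big(y_q-\tfrac12\big)^2,\tag{4}$$
and fixes its waypoints up to $u$.

*Lemma 4:* The loss of this stage is at most $\beta/2$.

*Proof:* Follow $P$ up to $q$ and $Q$ afterward, and write $\chi_k=x_k-v^*t_k$. Form $S$ by replacing $\chi_k$ with $\min(\chi_k,\gamma)$ for $u\le k\le q$, and with $\max(\chi_k,\gamma)$ for $q<k\le u'+1$. Indices beyond $2n$ are ignored.

Waypoints $u$ and $u'+1$ do not move, because $\gamma\in I$ and $t_{u'+1}=t_{u'}$. By (3), any other waypoint that moves goes toward its own GN. So $S$ is a plan, and it agrees with $P$ up to $u$.

The horizontal cost of leg $k$ is a nondecreasing function of $\max(-\Delta\chi_k,0)$ that vanishes at 0. Truncating both ends of a leg in the same way does not increase this quantity. On leg $q+1$ we now have $\Delta\chi_{q+1}\ge0$, so its horizontal cost is zero. The triangle inequality for its altitude cost gives
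$$C(S)-C(Q)\le C_q(P)-C_q(Q)+\beta|y_q^P-y_q^Q|.$$
By Lemma 3, this is at most $\beta/2$. □

### B. The Heavy Buffer Case

Suppose that $2v^*T\ge s$. There is then enough service time to pass gradually from one plan to the other.

Let $\alpha_k$ be $\pi(t_k-t_u)/(2T)$, truncated to $[0,\pi/2]$. Put $\theta_k=\sin^2\alpha_k$ and $\delta_k=\Delta\theta_k$. For any sequence $f$, write $\bar f_k=(f_k+f_{k-1})/2$.

The $\delta_k$ are nonnegative and sum to 1. They are positive only on the service legs of the buffer. On these legs $0<\bar\theta_k<1$, and the offset $o_k=\bar x_k-\ell_k$ of any plan satisfies $|o_k|\le R$. Define
$$G^-(z)=\sum_k(1-\bar\theta_k)\Big[\phi_k\Big(\Delta x_k-\frac{\delta_ko_k}{1-\bar\theta_k}\Big)+\beta|\Delta y_k|\Big],$$
$$G^+(z)=\sum_k\bar\theta_k\Big[\phi_k\Big(\Delta x_k+\frac{\delta_ko_k}{\bar\theta_k}\Big)+\beta|\Delta y_k|\Big],$$
where the fractions are read as 0 when $\delta_k=0$. The function $G^-$ is convex and involves only the waypoints up to $u'$. The stage computes a partial plan $P$ that minimizes
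$$G^-+\beta\sum_k\delta_k\big(\bar y_k-\tfrac12\big)^2,\tag{5}$$
and fixes its waypoints up to $u$.

*Lemma 5:* The loss of this stage is at most $\beta/2+\pi^2Mv^*R^2/s$.

*Proof:* Let $S_k=(1-\theta_k)P_k+\theta_kQ_k$, with $S_k=Q_k$ for $k>u'$. Since the ranges are convex, $S$ is a plan. It agrees with $P$ up to $u$. The discrete product rule gives
$$\Delta S_k=(1-\bar\theta_k)\Delta P_k+\bar\theta_k\Delta Q_k+\delta_k(\bar Q_k-\bar P_k).$$
Use the convexity of $\phi_k$ for the horizontal coordinate and the triangle inequality for the vertical one. Then
$$C(S)\le G^-(P)+G^+(Q)+\beta\sum_k\delta_k|\bar y_k^P-\bar y_k^Q|.$$
Lemma 3, with $F=G^-$, $Y_k=\bar y_k$ and $\omega_k=\beta\delta_k$, now yields
$$C(S)\le G^-(Q)+G^+(Q)+\beta/2.\tag{6}$$

On a service leg, $\phi_k'$ is $(M/\Delta t_k)$-Lipschitz. Expand both occurrences of $\phi_k$ around $\Delta x_k^Q$. The linear terms cancel, so
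$$G^-(Q)+G^+(Q)-C(Q)\le\sum_{k:\,\delta_k>0}\frac{MR^2}{2\Delta t_k}\cdot\frac{\delta_k^2}{\bar\theta_k(1-\bar\theta_k)}.\tag{7}$$
We have $\delta_k=\sin(2\bar\alpha_k)\sin(\Delta\alpha_k)$ and
$$4\bar\theta_k(1-\bar\theta_k)=1-\cos^2(2\bar\alpha_k)\cos^2(\Delta\alpha_k)\ge\sin^2(2\bar\alpha_k).$$
The last fraction in (7) is thus at most $4(\Delta\alpha_k)^2=\pi^2(\Delta t_k)^2/T^2$. The sum in (7) is at most $\pi^2MR^2/(2T)\le\pi^2Mv^*R^2/s$. Combine this with (6). □

### C. The SPLICE Algorithm

Algorithm 1 collects the steps. Each stage solves one convex program.

**Algorithm 1: SPLICE.**

1. Set $m=2R+s$ and $w=c-4R-s$.
2. At position $\max\{0,(j-1)w-2R\}$, run stage $j$ with $X=jw$:
   - if it is the last stage, minimize $C$;
   - otherwise, if $2v^*T<s$, minimize (4);
   - otherwise, minimize (5).
3. Fix the waypoints with $\ell_k\le X$ and discard the rest.
4. Fly the schedule obtained from the fixed waypoints by Lemma 1.

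*Theorem 2:* For convex ranges and $0<s<c-4R$, SPLICE has ratio at most
$$1+\frac{\beta/2+\pi^2Mv^*R^2/s}{e^*(c-4R-s)}.$$
For $s=\sqrt{Rc}$, this is $1+\beta/(2e^*c)+O(c^{-3/2})$.

*Proof:* Combine Lemmas 2, 4 and 5. □

## VI. Lower Bounds

Both constructions repeat an *episode* of length $c+O(1)$ arbitrarily many times. In each episode, the UAV must respond to a first group of GNs before it learns whether a second group follows. For randomized algorithms we use Yao's averaging argument [11]: for a random instance, $\mathbb E[E]/\mathbb E[\mathrm{OPT}]$ is a lower bound on the competitive ratio.

### A. Convex Ranges

*Theorem 3:* Every randomized algorithm has ratio at least $1+\beta/(2e^*c)-O(c^{-3/2})$, even on nonoverlapping convex ranges.

*Proof:* Let $N=\lceil\beta/(2\Lambda R)\rceil$, and give every GN the service time $\tau=\sqrt{Rc}/v^*$. A *lure* is a GN with ceiling 1 and profile $r(y)=\beta y/(2\Lambda N)$. We have $0\le\psi(v)-p(0)+\Lambda v\le Mv^2/2$. Hence the least service cost of a lure at altitude $y$ lies between
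$$\tau p(0)-\beta y/N\qquad\text{and}\qquad \tau p(0)-\beta y/N+2MR^2/\tau.$$

An episode has $N$ lures, then a gap of length $c+2R$, then $2N$ further sites, and finally a GN with ceiling 0 and radius 0. All other spacings are $3R$. An independent fair coin decides whether the $2N$ sites all hold lures or are all empty. Let $E_0=e^*c+O(\sqrt c)$ be the energy of flying the episode on the floor.

Let $Y$ be the algorithm's highest altitude in the first group, and let $Y'\ge Y$ be its highest in the episode. The episode begins and ends on the floor, so its altitude cost is at least $2\beta Y'$.

- If the sites are empty, the energy is at least $E_0-\beta Y+2\beta Y'\ge E_0+\beta Y$.
- If they hold lures, it is at least $E_0-\beta Y-2\beta Y'+2\beta Y'=E_0-\beta Y$.

Since $Y$ is independent of the coin, the expected energy is at least $\mathbb EE_0$.

An offline schedule stays on the floor in the first case. In the second case it serves all $3N$ lures at the top, and saves at least $3\beta-2\beta-6NMR^2/\tau$. Its expected saving per episode is at least $\beta/2-O(c^{-1/2})$. Divide by $\mathbb EE_0$. □

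### B. Nonconvex Ranges

Without convexity, two altitudes can force two different horizontal positions, with no gradual passage between them.

Let $N\ge2$ be the least integer for which
$$\tau=\frac{\beta}{Np(0)-\frac52\psi(4v^*/5)}\le\frac{2R}{3v^*}.$$
Put $\sigma=\frac52\tau\psi(4v^*/5)>0$ and $\Gamma=N\tau p(0)=\beta+\sigma$. The convexity of $\psi$ gives $2\sigma\le\tau p(0)\le\Gamma/2$. In particular, $\sigma\le\beta/3$.

*Theorem 4:* For arbitrary ranges, and even for monotone profiles, every deterministic algorithm has ratio at least $1+(\beta+\sigma)/(e^*c)-O(c^{-2})$. Every randomized algorithm has ratio at least $1+(\beta+\sigma)/(2e^*c)-O(c^{-2})$.

*Proof:* Let $d=v^*\tau$, so that $3d/2\le R$. Fix $\varepsilon\in(0,1/4]$. Call an altitude *low* if it is below $\varepsilon$, and *high* if it is above $1-\varepsilon$.

Divide the route into periods of length $3d$. The period starting at $X$ holds three GNs, in the order below. Each has service time $\tau$ and a monotone continuous profile.

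| GN | Location | Radius |
|---|---|---|
| A | $X+3d/2$ | $3d/2$ on the floor; $d/2$ when not low |
| B | $X+3d/2$ | $3d/2$ at the top; $d/2$ when not high |
| C, if ordinary | $X+5d/2$ | $3d/2$ at every altitude |
| C, if a lure | $X+5d/2$ | $3d/2$ at the top; 0 when not high |

An episode consists of:

1. $N$ periods with lures;
2. $\lceil(c+2R)/(3d)\rceil$ ordinary periods;
3. $2N$ periods that all have lures (a *rich* episode) or are all ordinary (a *poor* episode);
4. one ordinary period whose GNs have ceiling 0.

All other ceilings are 1. Costs below exclude the term $e^*L$.

*Offline cost.* On the floor, serve the three GNs on the successive thirds of $[X,X+3d]$, but hover at each lure. A poor episode then costs $N\tau p(0)=\Gamma$.

In a rich episode, fly at the top and use the successive thirds of $[X+d,X+4d]$, at no service cost. To return to the floor, let $X$ start the last period of part 3. Serve its A, B, C at the top and the next A, B on the floor, using the successive fifths of $[X+d,X+5d]$. All five services are in range, and together they cost $2\sigma$. The final C uses $[X+5d,X+6d]$. A rich episode thus costs $2\beta+2\sigma=2\Gamma$.

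*Claim.* Suppose that some lure in a group (part 1 or part 3) is served high. Then the altitude cost of the episode, plus its service cost from that group onward, is at least $2\Gamma-2\varepsilon\beta$.

One round trip to a high altitude costs at least $2\beta(1-\varepsilon)$, so it suffices to find a further $2\sigma$. A pattern high, low, high within the episode adds $2\beta(1-2\varepsilon)\ge2\sigma$. A lure of the group that is not served high costs $\tau p(0)\ge2\sigma$. Assume that neither occurs.

Then the A between the first two lures of the group is not served low. Take the last A of the episode that is not served low, and let $X$ start its period. This is not the final period. The next A is served low, so the B after that A is not served high. Five consecutive services therefore lie in $[X+d,X+5d]$. By Jensen's inequality they cost at least $5\tau\psi(4v^*/5)=2\sigma$. This proves the claim.

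*Online cost.* Up to the error $2\varepsilon\beta$, there are two cases.

- The UAV serves some lure of part 1 high. It then pays at least $2\Gamma$ in either kind of episode.
- It serves none of them high, and pays $\Gamma$ for them. In a rich episode it pays at least another $2\Gamma$, either by hovering at all $2N$ later lures or by the claim.

In each case it pays at least the offline cost above in one kind of episode, and at least $\Gamma$ more than that cost in the other. The case is settled before the kind of episode is visible. An adversary therefore forces a loss of $\Gamma$ per episode against a deterministic algorithm. A fair coin forces an expected loss of $\Gamma/2$ against any algorithm. The offline energy per episode is $e^*c+O(1)$. Let $\varepsilon\to0$. □

By the remark after Theorem 1, the constants $\beta$ and $\beta/2$ are attainable for nonoverlapping ranges of any shape. The extra term in Theorem 4 is therefore caused by the coupling.

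## VII. The Replanning Heuristic

Let REPLAN denote ASSUME-ONLINE [1] with an exact offline subroutine. At take-off and at each discovery, it computes an optimal continuation as if no further GNs existed. It follows that continuation until the next discovery. We show that each new group of GNs can make it cross the whole altitude band.

Consider $J$ consecutive groups of $N$ GNs, equally spaced at distance $d$. All ceilings are 1 and all radii are below $d/2$. The ranges do not overlap, so the least service cost of $g_i$ at altitude $y$ is $f_i(y)=\tau_i\psi(2r_i(y)/\tau_i)$.

*Lemma 6:* Let $K\le J$ be odd, and let $c=(KN-\frac12)d$. Suppose that $W_0>\dots>W_J\ge\beta$, and that each GN $g_i$ of group $j$ satisfies
$$W_j<(-1)^jNf_i'(y)\le W_{j-1}\qquad(0\le y\le1).\tag{8}$$
Then the altitude cost of REPLAN is at least $(J-K+1)\beta$.

*Proof:* Let $j\le J-K+1$. We show that the first GN of group $j$ is served at the top if $j$ is odd. The symmetric argument shows that it is served on the floor if $j$ is even.

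When that service begins, the known GNs end exactly with group $j+K-1$. The schedule in force was computed before the service began, and it is optimal for these GNs. Suppose that it serves the first GN of group $j$ below the top. Starting there, take the longest run of GNs scheduled below the top, and raise them all by a small $\varepsilon$.

By (8), raising a GN of an odd group saves service cost, and raising a GN of an even group adds cost. Match each even-group GN of the run with a distinct GN of the preceding group. Each pair gives a net saving. The total saving is therefore positive. If the run contains all $K$ groups, the last group is odd and unmatched, so the saving exceeds $\beta\varepsilon$.

The altitude cost of entering the run grows by at most $\beta\varepsilon$. If the run does not contain all $K$ groups, the next GN is at the top, and the cost of leaving the run falls by $\beta\varepsilon$. In both cases the energy decreases, a contradiction. □

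*Theorem 5:*

(a) Let $c\ge c_0=v^*\beta/p(0)$, and let $K$ be the largest odd integer at most $c/c_0$. On monotone profiles, not necessarily concave, REPLAN has ratio at least
$$1+\frac{\beta}{\beta+2e^*c/K}.$$
As $c\to\infty$, this bound tends to $1+p(0)/(p(0)+2p(v^*))$.

(b) On convex ranges, REPLAN has ratio $1+\Omega(c^{-1/2})$.

*Proof:* In both parts put $d=c/(KN-\frac12)$ and $L=JNd+2R$.

(a) Take $N>c_0/(2R)$, and choose the $W_j$ in $[\beta,\beta+\varepsilon]$. In group $j$, let $\tau_i=W_{j-1}/(Np(0))$. Set $f_i(y)=\tau_ip(0)(1-y)$ for odd $j$, and $f_i(y)=\tau_ip(0)y$ for even $j$. These costs arise from the profiles $r_i=\frac12\tau_i\psi^{-1}(f_i/\tau_i)$, with the inverse taken in $[0,v^*]$.

The radii are at most $v^*\tau_i/2$. Since $Nd>c_0$, they are below $\min(d/2,R)$ for small $\varepsilon$. Condition (8) holds, so REPLAN uses energy at least $e^*L+(J-K+1)\beta$. Staying on the floor uses at most $e^*L+\lceil J/2\rceil(\beta+\varepsilon)$. Letting $J\to\infty$ and $\varepsilon\to0$ gives the lower bound
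$$\frac{e^*Nd+\beta}{e^*Nd+\beta/2}.$$
Finally, $Nd\to c/K$ as $N\to\infty$, and $c/K\to c_0$ as $c\to\infty$.

(b) Take an odd $K=\Theta(\sqrt c)$, $J=4K$ and $W_j=\beta(\frac54-\frac{j}{16K})$. Whenever (8) holds, the floor minimizes the service cost of each even group. It is within $\frac54\beta$ of the minimum for each odd group. By Lemma 6, REPLAN then exceeds the energy of the floor flight by at least
$$3K\beta-2K\cdot\tfrac54\beta=K\beta/2.\tag{9}$$

Let $N=\lceil\beta/(\Lambda R)\rceil$ and $\rho_j=W_{j-1}/(2\Lambda N)<R$. In group $j$, use the profile $\rho_jy$ for odd $j$ and $\rho_j(1-y)$ for even $j$. Give every GN the service time $\tau=64KNMR^2/\beta$. Since $\psi'$ is $M$-Lipschitz,
$$W_{j-1}\ge(-1)^jNf_i'\ge W_{j-1}-4NM\rho_j^2/\tau>W_j.$$
So (8) holds, and $d>2R$ for large $c$. The floor flight uses energy at most $e^*L+JN\tau p(0)=O(c)$. Divide (9) by this. □

*Remarks:* First, either part contradicts the ratio $1+2\beta/c$ for large $c$. The proof of [1, Theorem 6] assumes that replanning costs no more than planning segment by segment, plus one altitude change per segment. That is the step that fails. Lemma 6 also holds on a uniform altitude grid containing 0 and 1, with $\varepsilon$ equal to one grid step.

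Second, the failure needs no special shapes. Take two continuously differentiable profiles with positive radii and slopes of opposite signs at some physical height $H$. A large and a small copy of the balloon of [5] will do. Use them in odd and even groups as in (b), with the band $[H,H+\Delta H]$ and $d=3R$.

As $\tau$ varies, the rate $2|r'(H)\psi'(2r(H)/\tau)|$ takes every value in $(0,2\Lambda|r'(H)|)$. So, for a fixed large $N$, bounded service times make (8) hold strictly at $H$. By continuity, (8) holds on the whole band once $\Delta H$ is small enough for the given $K$. The floor flight uses energy $O(K)$, so (9) gives a ratio of at least $1+a\beta$, with $a>0$ independent of $K$ and $\Delta H$. Since $c=\Theta(K)$, this exceeds $1+2\beta/c$ for large $K$.

Third, [1] allows a new GN to be planned alone when it does not overlap its predecessor. This does not help. Take a long, tightly spaced run of odd-group GNs from (a), with $N\ge2$, starting beyond position $c$. No single GN repays a climb, so the UAV stays on the floor. The ratio approaches $1+p(0)/p(v^*)$.

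## VIII. Numerical Values

### A. Settings and Results

We evaluate the proved bounds; no simulation is involved. From [1] we take
$$p(v)=0.07v^3+0.0391v^2-13.196v+390.95,$$
$\eta=389.15$ J/m and a 100 m altitude band. We set $R=100$ m. Then $e^*\approx29.0$ J/m, $\beta\approx38.9$ kJ, $\Lambda R\approx4.2$ kJ and $\sigma\approx0.25$ kJ. The limit in Theorem 5(a) is about 1.325. For arbitrary ranges, the upper and lower constants in Table I differ by about 10%.

TABLE II. WORST-CASE RATIOS FOR ARBITRARY RANGES

| $c$ | REPLAN | Theorem 1, deterministic | Theorem 1, randomized |
|---|---|---|---|
| 5 km | $\ge1.28$ | $\le1.31$ | $\le1.16$ |
| 10 km | $\ge1.31$ | $\le1.16$ | $\le1.08$ |
| 20 km | $\ge1.30$ | $\le1.08$ | $\le1.04$ |

### B. Limitations and Future Research Directions

Our upper bounds are informative when $c$ exceeds $\beta/e^*$, which is about 1.3 km here. They say little about the 450 m range simulated in [1]. Our worst-case instances also do not contradict the average performance reported there. SPLICE improves on Theorem 1 only for large $c$, so Theorem 1 gives the better bound at the distances in Table II.

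The lower bounds of Section VI use freely chosen profiles, and a single path-loss family may admit a smaller constant. For nonconvex ranges we make no claim about running time, and the exact leading constant remains open.

## IX. Conclusion

For convex transmission ranges, we have determined the best competitive ratio of online altitude and speed scheduling to first order. The unavoidable loss is half of one full climb per control range flown, whether or not the ranges overlap. Without convexity, the coupling of altitude and speed adds a first-order loss of its own. Committing to one block at a time achieves the order $1+O(1/c)$ in both settings, whereas reoptimizing at every discovery achieves it in neither.
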